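\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\DB}{\mathscr B}
\newcommand{\Minv}{\breve{\mathcal M}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathbf 1}

\title{Asymptotically narrowest Value-at-Risk bands over intersections of Bregman--Wasserstein balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far Value-at-Risk bounds over an intersection of $m$ Bregman--Wasserstein balls can be tightened when all generators, reference distributions and radii are free. The intersection must contain finitely many plausible models, which are smooth perturbations of size $h$ of a quantile function with positive slope. The bounds are assessed simultaneously on a compact interval of levels in $(0,1)$. For small $h$, uniformly in $m$, the least possible error has order $h+(h^2/m)^{1/3}$. Under unimodality, at levels beyond the mode where the quantile function has positive curvature, the order is $h+(h^2/m)^{2/5}$. When the second term dominates, we find the exact asymptotic constants for the upper and the lower bound separately, and we construct generators that attain both. As a consequence, over a class of smooth distributions, a confidence set based on $n$ observations needs a number of balls of order $n^{1/2}$, or $n^{1/4}$ under unimodality, to give a Value-at-Risk band of width $O(n^{-1/2})$.
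\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that finitely many loss models are considered plausible, and that they all belong to the ambiguity set
\[
\cA=\big\{G:\ \DB_{\phi_j}(G,F_j)\le\ep_j,\ j=1,\dots,m\big\},
\]
where $\DB_\phi$ is the Bregman--Wasserstein divergence with generator $\phi$. The largest and smallest values of $\mathrm{VaR}_\alpha$ over $\cA$, for $\alpha$ in an interval $I$, form a band around the plausible models. We determine how narrow this band can be made through the choice of $\phi_j$, $F_j$ and $\ep_j$, when the models are smooth and close to each other.

The question comes from \citet{LVB}. They offer three ways to refine the bounds from a $2$-Wasserstein ball: a non-quadratic generator, an intersection of balls with different generators and references, and a unimodality constraint. In their numerical study, the last two shorten the Value-at-Risk intervals considerably. Nevertheless, their unimodal upper bound on $\mathrm{VaR}_{0.995}$ is $40.39$, whereas none of their eight plausible models exceeds $30.79$. They point to the symmetry of the Wasserstein distance as a cause. It is therefore natural to ask how much of such a gap a better choice of balls can remove.

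Earlier work mostly takes the ambiguity set as given. Risk bounds over Wasserstein balls appear in \citet{LMWW}, \citet{BPV} and \citet{LWW}, and with shape constraints in \citet{LZZ}. For Bregman--Wasserstein balls, see \citet{PV}, \citet{TP} and, for Value-at-Risk, \citet{JZZ}. \citet{SSPK} develop duality and approximations for intersections of ambiguity sets. These papers evaluate the worst case over a prescribed set, whereas our lower bound has to hold for all choices of balls at once.

The closest mathematical precedent is \citet{Duembgen}, who finds optimal confidence bands for monotone and convex functions observed in white noise. The exponents $1/3$ and $2/5$ occur in his work, and we use his extremal profiles. In our setting, these profiles describe one quadratic ball around a given smooth centre. What we add is the optimization over the balls. This has to cover generators that are singular or oscillate on the scale of the problem, references far from the models, and a growing number of balls.

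The first result is a lower bound (Theorem~\ref{thm:capacity}). It limits the size of the set of levels at which $m$ balls can achieve a prescribed accuracy. Apart from the requirement that they contain the models, nothing is assumed about the balls. In particular, there is no growth or curvature condition, and the gamma deviance is allowed.

The second result is a matching construction (Theorem~\ref{thm:main}). Let the models be continuously differentiable perturbations of size $h$ of a quantile function with a continuous, positive slope near $I$. Without a shape constraint, the least possible error on either side of the band is
\begin{equation}\label{eq:intro}
(1+o(1))\Big(\frac{3R^2h^2}{m}\Big)^{1/3}\qquad\text{as }mh\to0,
\end{equation}
where $Rh$ is the radius of the set of models in an explicit weighted $L^2$-norm. In this regime, the generator of a single ball can improve the constant but not the order $h^{2/3}$, and halving the error takes eight times as many balls. To leading order, distinct references do no better than a well-chosen common one, and giving up one side of the band does not improve the other. We obtain the corresponding constants under unimodality, and the optimal order for Range Value-at-Risk over short ranges (Proposition~\ref{prop:rvar}).

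The third result allows the balls to depend on a sample of size $n$ (Theorem~\ref{thm:data}). Over a class of smooth distributions, the optimal width of the resulting confidence band has order $n^{-1/2}+(nm)^{-1/3}$, or $n^{-1/2}+(nm)^{-2/5}$ under unimodality. The lower bound holds even if only the mean of a normal distribution is unknown.

All of these results concern an interval of levels bounded away from $0$ and $1$, and small $h$ or large $n$. They make no claim about a single level fixed in advance, and they do not give a numerical bound for the eight models mentioned above.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} contains the lower bound and the construction, Section~\ref{sec:data} treats balls chosen from data, and Section~\ref{sec:examples} gives two examples. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

We identify a distribution with its left-continuous quantile function $Q$, so that $\mathrm{VaR}_\alpha(Q)=Q(\alpha)$. The set of quantile functions in $L^2(0,1)$ is $\Minv$. Its subset $\Minv^\eta$ consists of the continuous ones that are concave to the left of $\eta$ and convex to the right of it. These represent the unimodal distributions with inflection point $\eta$. We write $|Z|$ for the Lebesgue measure of a set $Z$.

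A \emph{generator} is a strictly convex $C^1$ function $\phi$ on an open interval $J\subseteq\R$. For $y\in J$, put $B_\phi(x,y):=\phi(x)-\phi(y)-\phi'(y)(x-y)$ if $x\in J$, and $B_\phi(x,y):=\infty$ otherwise. Following \citet{PV} and \citet{LVB}, we use the quantile form of the divergence,
\[
\DB_\phi(Q,\breve F):=\int_0^1B_\phi\big(Q(u),\breve F(u)\big)\dd u .
\]
A \emph{ball} is a set $\{Q\in\Minv:\DB_\phi(Q,\breve F)\le\ep\}$, where $\breve F\in\Minv$ takes values in $J$ and $0<\ep<\infty$.

Fix a compact interval $U\subset(0,1)$ and a non-degenerate compact interval $I$ in the interior of $U$. We treat two cases together, indexed by $r\in\{1,2\}$, each with a convex set $\cC$ of quantile functions.
\begin{itemize}[leftmargin=*]
\item \emph{No shape constraint} ($r=1$). Here $\cC=\Minv$.
\item \emph{Unimodality} ($r=2$). Here $\cC=\Minv^\eta$ for some $0\le\eta<\min U$. Alternatively, $\cC$ may be the set of all $Q\in\Minv$ that are convex on $(\eta,1)$, which accommodates models with different inflection points.
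\end{itemize}

\begin{assumption}\label{ass}
The functions $q,Q_1,\dots,Q_k\in\cC$ are $r$ times continuously differentiable on $U$. Moreover, $q'>0$ and $q^{(r)}>0$ on $U$, and $Q_1,\dots,Q_k$ do not all coincide on $I$.
\end{assumption}

For $0<h\le1$, the \emph{plausible models} are
\[
Q_{i,h}:=(1-h)q+hQ_i,\qquad i=1,\dots,k .
\]
Let $\mathfrak A_m(h)$ be the family of all sets $\cA$ that contain these models and are the intersection of $\cC$ with $m$ balls. The balls may depend on $h$, $m$ and the models in any way. Given a continuous function $b:U\to(0,\infty)$, define
\begin{equation}\label{eq:error}
E^\pm(\cA):=\sup_{Q\in\cA}\ \sup_{\alpha\in I}\ \max_{i}\ \frac{\pm\big(Q(\alpha)-Q_{i,h}(\alpha)\big)}{b(\alpha)},
\qquad
e_m^\pm(h):=\inf_{\cA\in\mathfrak A_m(h)}E^\pm(\cA).
\end{equation}
Thus $E^+$ measures how much the worst case can overstate the Value-at-Risk of a plausible model, and $E^-$ how much the best case can understate it. The choice $b=1$ gives absolute errors. If $q>0$, then $b=q$ gives relative errors.

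The answer depends on the models through
\[
\omega:=\frac{(q^{(r)})^{1/r}}{b^{2+1/r}}
\qquad\text{and}\qquad
R^2:=\inf_{f\in L^2(I)}\ \max_i\int_I(Q_i-f)^2\,\omega\dd u .
\]
The next lemma is the standard duality between the Chebyshev radius and the largest variance.

\begin{lemma}\label{lem:radius}
Under Assumption~\ref{ass}, there is a probability vector $\pi$ such that $\bar Q:=\sum_i\pi_iQ_i$ and $\sigma^2:=\sum_i\pi_i(Q_i-\bar Q)^2$ satisfy
\[
\int_I\sigma^2\omega\dd u=\max_i\int_I(Q_i-\bar Q)^2\,\omega\dd u=R^2>0 .
\]
\end{lemma}

We fix such a $\pi$ and call $q_h:=\sum_i\pi_iQ_{i,h}=(1-h)q+h\bar Q$ the \emph{central model}. Finally, put
\[
\Delta_m(h):=\Big(\frac{h^2}{m}\Big)^{\frac r{2r+1}},
\qquad
(\kappa^+,\kappa^-):=
\begin{cases}
\big(\tfrac13,\ \tfrac13\big),&r=1,\\[3pt]
\big(\tfrac{16\sqrt2}{15},\ \tfrac8{15}\big),&r=2.
\end{cases}
\]

\section{Narrowest Value-at-Risk bands}\label{sec:main}

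\subsection{A lower bound for arbitrary balls}

For $\cA\in\mathfrak A_m(h)$ and $d>0$, let
\[
Z^\pm(\cA,d):=\big\{\alpha\in I:\ \pm\big(Q(\alpha)-q_h(\alpha)\big)\le d\,b(\alpha)\text{ for all }Q\in\cA\big\}.
\]
These are the levels at which one edge of the band is within $d\,b(\alpha)$ of the central model. Both sets are Borel, since the edges of the band are monotone in $\alpha$.

\begin{theorem}[Levels that $m$ balls can control]\label{thm:capacity}
Let Assumption~\ref{ass} hold. For every $\theta>0$, there are $h_0>0$ and $C<\infty$ such that, for all $h\le h_0$, $m\ge1$, $d>0$ and $\cA\in\mathfrak A_m(h)$,
\begin{equation}\label{eq:capacity}
\int_{Z^\pm(\cA,d)}\sigma^2\omega\dd u\ \le\ (1+\theta)\,\kappa^\pm\,\frac{m\,d^{2+1/r}}{h^2}+C\,m\,d^{1/r}+\theta .
\end{equation}
\end{theorem}

The proof adds to $q_h$ a bump of height about $d$ and width about $d^{1/r}$. A ball that contains all models contains $q_h$ with some slack. The bump changes the divergence by a non-negative term, which depends only on the generator, and by a linear term, which depends on the reference. Averaging the former over the position of the bump and comparing it with the slack gives the first term of \eqref{eq:capacity}. The $m$ linear terms can be arbitrarily large, so we do not estimate them. Instead, we cancel them exactly by adding small bumps at other levels. The positions at which this fails account for the second term.

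\subsection{Optimal generators}\label{sec:construction}

The construction has two parameters, an integer $T\ge1$ and a small $\rho>0$. Cut $I$ into $mT$ closed intervals of equal length. Let $I_j$ be the union of the intervals numbered $j,j+m,\dots,j+(T-1)m$, and let $I_j^\rho$ be its closed $\rho$-neighbourhood. Define $\phi_j$ on $\R$ by integrating twice the function
\begin{equation}\label{eq:generator}
\phi_j''(x):=
\begin{cases}
2h+2\omega(u),&x=q_h(u)\text{ with }u\in I_j^\rho,\\
2h,&\text{otherwise.}
\end{cases}
\end{equation}
The $j$th ball has generator $\phi_j$, reference $q_h$ and radius $\ep_j:=\max_i\DB_{\phi_j}(Q_{i,h},q_h)$. Each $\phi_j$ is strongly convex and has a Lipschitz derivative, as required in Section~3.3 of \citet{LVB}.

\begin{theorem}[Narrowest band]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There are $c,C,h_0>0$ such that, for all $h\le h_0$ and $m\ge1$,
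\[
c\,\big(h+\Delta_m(h)\big)\ \le\ e_m^\pm(h)\ \le\ C\,\big(h+\Delta_m(h)\big).
\]
\item As $m^rh\to0$, and in particular as $h\to0$ with $m$ fixed,
\[
e_m^\pm(h)=(1+o(1))\Big(\frac{R^2h^2}{\kappa^\pm\,m}\Big)^{\frac r{2r+1}} .
\]
\end{enumerate}
In each part, the upper bounds for the two signs are achieved by the same set, obtained from \eqref{eq:generator} with suitable $T$ and $\rho$.
\end{theorem}

For $r=1$, part (ii) is \eqref{eq:intro}. By part (i), an error of the same order $h$ as the disagreement between the models is possible exactly when $m$ is at least of order $h^{-1}$. Under unimodality, the threshold is $h^{-1/2}$.

\begin{remark}[Asymmetry]
The infimum defining $e_m^+$ places no restriction on the lower edge of the band. Yet, in the regime of part (ii), it is asymptotically attained by a set that is also optimal for the lower edge. Hence there is no trade-off between the two sides at leading order. The ratio $e_m^-/e_m^+$ tends to $1$ for $r=1$, and to $(\kappa^+/\kappa^-)^{2/5}=2^{3/5}$ for $r=2$.
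\end{remark}

\begin{remark}[Other transport costs]
The restriction is a feature of Bregman costs. Let $r=1$, $2<p<\infty$ and $Q_i-q\in L^p(0,1)$ for all $i$. A $p$-Wasserstein ball around $q$ of radius $O(h)$ contains all models. By monotonicity, a small deviation $d$ from $q$ at a level in $I$ forces $\lVert Q-q\rVert_p^p\ge c\,d^{p+1}$, so this one ball has error $O(h^{p/(p+1)})$. By Theorem~\ref{thm:main}(i), reaching that order takes at least a constant times $h^{-(p-2)/(p+1)}$ Bregman--Wasserstein balls.
\end{remark}

\subsection{Range Value-at-Risk}

Write $\mathrm{RVaR}_{\alpha,\alpha+w}(Q):=w^{-1}\int_\alpha^{\alpha+w}Q\dd u$. Define $e_{m,w}^\pm(h)$ as in \eqref{eq:error}, with $\mathrm{RVaR}_{\alpha,\alpha+w}$ in place of $\mathrm{VaR}_\alpha$.

\begin{proposition}\label{prop:rvar}
Under Assumption~\ref{ass}, there are $c,C,h_0,w_0>0$ such that, for all $h\le h_0$, $0<w\le w_0$ and $m\ge1$,
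\[
c\ \le\ \frac{e_{m,w}^\pm(h)}{h+\min\big\{\Delta_m(h),\ h/\sqrt{mw}\big\}}\ \le\ C .
\]
\end{proposition}

Averaging therefore leaves the order unchanged as long as $w\le(h^2/m)^{1/(2r+1)}$. Once $w\ge(h^2/m)^{1/5}$, the order is the same for $r=1$ and $r=2$. This quantifies the observation of \citet{LVB} that unimodality matters more for Value-at-Risk than for Range Value-at-Risk.

\section{Balls chosen from data}\label{sec:data}

In this section, $U\subset(1/2,1)$, and $\eta=1/2$ if $r=2$. Let $\mathcal P$ consist of all $Q\in\cC$ that are $r$ times continuously differentiable on $U$ and satisfy
\[
\lVert Q\rVert_2\le L,\qquad L^{-1}\le Q'\le L\ \text{ on }U,\qquad Q^{(r)}\le L\ \text{ on }U .
\]
We take $L$ so large that $\mathcal P$ contains the normal distributions $N(t,1)$ with $|t|\le1$.

An \emph{$m$-ball rule} maps an independent sample of size $n$ to a set $\hat\cA$ that is the intersection of $\cC$ with $m$ balls. Generators, references and radii may all depend on the sample. The rule has \emph{level} $1-\beta$ if $\mathbb P_Q(Q\in\hat\cA)\ge1-\beta$ for every $Q\in\mathcal P$. The width of its band at $\alpha$ is $W(\alpha):=\sup\{Q(\alpha)-\tilde Q(\alpha):Q,\tilde Q\in\hat\cA\}$.

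\begin{theorem}[Confidence bands]\label{thm:data}
Let $0<\beta<1/2$ and $\gamma_{n,m}:=n^{-1/2}+(nm)^{-r/(2r+1)}$. There are $c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and $m\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $m$-ball rule of level $1-\beta$, there is an event of probability at least $1/2-\beta$ under $N(0,1)$ on which
\[
\big|\{\alpha\in I:W(\alpha)\ge c\,\gamma_{n,m}\}\big|\ge|I|/2 .
\]
This remains true if the level is required only for $N(t,1)$, $|t|\le1$.
\item Some $m$-ball rule of level $1-\beta$ satisfies $\sup_{\alpha\in I}W(\alpha)\le C\gamma_{n,m}$ for every sample.
\end{enumerate}
\end{theorem}

On $\mathcal P$, the Kolmogorov band gives quantile intervals whose length is of order $n^{-1/2}$ in probability. To match this order, a number of balls of order $n^{1/(2r)}$ is necessary and sufficient.

\section{Applications}\label{sec:examples}

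\subsection{Example 1: choice of generator}

Take two models placed symmetrically around $q$, so that $q_h=q$. For one ball, \eqref{eq:generator} prescribes a curvature asymptotically proportional to $\omega$ on the range $q(I)$, and almost no curvature away from it. If $r=1$, $b=1$ and the distribution $q$ has density $f$, this means $\phi''\propto1/f$ on $q(I)$. For standard exponential losses, one obtains $\phi(x)=e^x$ on that range.

Now let $q(u)=(1-u)^{-1/\nu}$ be a Pareto quantile function with tail index $\nu>2$. Consider the models $(1\pm h)q$, relative errors $b=q$, and $I=[\alpha_0,\alpha_1]$. For both values of $r$, the weight $\omega$ is proportional to $q^{\nu-2}$. The prescribed generator on $q(I)$ is therefore the power $x^\nu$, whose exponent is the tail index. Moreover,
\[
R^2=\frac1\nu\log\frac{1-\alpha_0}{1-\alpha_1}\quad(r=1),
\qquad
R^2=\frac{\sqrt{\nu+1}}\nu\log\frac{1-\alpha_0}{1-\alpha_1}\quad(r=2).
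\]
For comparison, take the smallest $2$-Wasserstein ball around $q$ that contains both models. Its worst-case $\mathrm{VaR}_\alpha$ is the solution $x$ of $\int_\alpha^1(x-q(u))_+^2\dd u=h^2\lVert q\rVert_2^2$, and the best case solves the analogous equation \citep[Section~3.4]{LVB}. Linearizing $q$ at $\alpha$ gives the leading term $(3h^2\lVert q\rVert_2^2\max_Iq'/q^3)^{1/3}$ for both errors. Table~\ref{tab} evaluates these expressions.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lcc}
\hline
Ambiguity set & Upper error & Lower error\\
\hline
$2$-Wasserstein ball around $q$ & $2.60\,h^{2/3}$ & $2.60\,h^{2/3}$\\
Best $m$ balls & $1.44\,h^{2/3}m^{-1/3}$ & $1.44\,h^{2/3}m^{-1/3}$\\
Best $m$ balls, unimodal & $1.12\,h^{4/5}m^{-2/5}$ & $1.70\,h^{4/5}m^{-2/5}$\\
\hline
\end{tabular}
\caption{Leading terms of the relative errors as $h\to0$ with $m$ fixed, for $\nu=3$ and $I=[0.9,0.995]$. Coefficients are rounded.}
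\label{tab}
\end{table}

\subsection{Example 2: body and tail}

The sets $I_j$ in \eqref{eq:generator} are interleaved, although it may seem more natural to use one ball for the lower levels and another for the higher ones. That division can waste the second ball.

Let $r=1$, $q(u)=u$ and $b=1$. Let $s_1$ and $s_2$ be smooth functions supported in the left and the right half of $I$, with $|s_i'|\le1$ and $\lVert s_1\rVert_2=\lVert s_2\rVert_2=\varsigma>0$. For the four models $q\pm hs_1$ and $q\pm hs_2$, we have $R=\varsigma$, both on $I$ and on each half of $I$.

Suppose that $I$ is cut into two intervals, and that the bounds on each are computed from one ball. One of the intervals contains a half of $I$. Theorem~\ref{thm:main}(ii), applied to that half with $m=1$, gives an error of at least $(1+o(1))(3\varsigma^2h^2)^{1/3}$. A single ball already achieves this on all of $I$. Two interleaved balls reduce it by the factor $2^{-1/3}$.

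\appendix
\section{Proofs}\label{app}

Constants $C$ may change from line to line. They may depend on the fixed objects of Section~\ref{sec:prelim} and on $\theta$, but never on $h$, $m$, $d$, $w$ or the balls. As $h\to0$, both $q_h$ and $Q_{i,h}$ tend to $q$ in $C^r(U)$. We always take $h$ so small that $q_h'\ge p_0:=\frac12\min_Uq'$ on $U$.

Let $\tilde E^\pm(\cA)$ be defined as in \eqref{eq:error}, with $q_h$ in place of $Q_{i,h}$. Since $q_h$ is an average of the models and $Q_{i,h}-q_h=h(Q_i-\bar Q)$,
\begin{equation}\label{eq:central}
\tilde E^\pm(\cA)\le E^\pm(\cA)\le\tilde E^\pm(\cA)+Ch .
\end{equation}
The same inequalities hold for Range Value-at-Risk.

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Use the norm of $L^2(I,\omega\dd u)$. Let $\pi$ maximize
\[
v(\pi):=\sum_i\pi_i\lVert Q_i\rVert^2-\Big\lVert\sum_i\pi_iQ_i\Big\rVert^2=\sum_i\pi_i\lVert Q_i-\bar Q\rVert^2
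\]
over the simplex. The maximum is positive, because the $Q_i$ do not all coincide on $I$. The derivative of $v$ at $\pi$ towards the $i$th vertex is $\lVert Q_i-\bar Q\rVert^2-v(\pi)$, and it is non-positive. Hence $R^2\le\max_i\lVert Q_i-\bar Q\rVert^2\le v(\pi)$. Conversely, $\max_i\lVert Q_i-f\rVert^2\ge\sum_i\pi_i\lVert Q_i-f\rVert^2\ge v(\pi)$ for every $f$.
\end{proof}

Call a function $f$ on an interval \emph{admissible} if $f(x)+x$ is non-decreasing (for $r=1$), or if $f(x)+x^2/2$ is convex (for $r=2$). For smooth $f$, this means $f^{(r)}\ge-1$. The profiles in the next proof are, up to sign, those of \citet[Section~4.4]{Duembgen}. We need a truncated form of their extremal property.

\begin{lemma}\label{lem:profile}
For each choice of sign, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f$ is admissible on $[-3,3]$ and $\pm f(0)\ge1$, then $\int_{-3}^3\min\{f^2,49\}\dd x\ge\kappa^\pm$.
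\item For every $\theta>0$, there is an admissible $\psi\in C^\infty(\R)$ with support in $(-3,3)$ such that $\pm\psi(0)>1$ and $\lVert\psi\rVert_2^2\le(1+\theta)\kappa^\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\begin{align*}
r=1:&\quad\psi^+(x)=(1-x)\Id_{[0,1]}(x),&&\psi^-(x)=-(1+x)\Id_{[-1,0]}(x),\\
r=2:&\quad\psi^+(x)=(1-x^2/2)_+,&&\psi^-(x)=-\tfrac12(1-|x|)(2-|x|)\Id_{[-2,2]}(x).
\end{align*}
These functions are admissible on $\R$, with $\psi^\pm(0)=\pm1$ and $\lVert\psi^\pm\rVert_2^2=\kappa^\pm$.

(a) For $r=1$, admissibility gives $\pm f\ge|\psi^\pm|$ on the support of $\psi^\pm$, which suffices.

Let $r=2$, and suppose first that $|f|\le7$ on $[-2,2]$. Put $g:=f-\psi^\pm$. As $f^2\ge(\psi^\pm)^2+2\psi^\pm g$, it is enough to show that $\int\psi^\pm g\ge0$. For the upper sign, $g$ is convex on $[-\sqrt2,\sqrt2]$ and $g(0)\ge0$. Since $\psi^+$ is even and non-negative, Jensen's inequality gives the claim. For the lower sign, $g$ is convex on $[0,2]$ and $g(0)\le0$. Hence $g(x)-xg(1)$ is non-positive on $[0,1]$ and non-negative on $[1,2]$, as is $\psi^-$. Since $\int_0^2x\psi^-(x)\dd x=0$, we get $\int_0^2\psi^-g\ge0$. The interval $[-2,0]$ is symmetric.

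Suppose next that $|f(x_0)|>7$ for some $|x_0|\le2$. The function $g(y):=f(x_0+y)+y^2/2$ is convex on $[-1,1]$. If $g(0)>7$, then $g>7$ on $[0,1]$ or on $[-1,0]$. If $g(0)<-7$ and $g(1/2)\le0$, then $g\le-7/2$ on $[0,1/4]$. If $g(0)<-7$ and $g(1/2)>0$, then $g\ge7/2$ on $[3/4,1]$. In every case, $|f|\ge3$ on an interval of length $1/4$, and the integral is at least $9/4>\kappa^\pm$.

(b) For $t>1$, the function $t^r\psi^\pm(x/t)$ is admissible and has squared norm $t^{2r+1}\kappa^\pm$. Take $t$ close to $1$. If $r=1$, translate the function slightly, so that it is continuous at $0$ and has absolute value above $1$ there. Then convolve it with a smooth probability density of small support. Convolution preserves admissibility and does not increase the norm.
\end{proof}

The next lemma rests on the trace argument that is classical in the theory of widths; see \citet[Chapter~VI]{Pinkus}.

\begin{lemma}\label{lem:trace}
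Let $V\subseteq\R^N$ be a subspace of codimension at most $m$, let $\xi_1,\dots,\xi_N\ge1$, and let $0<\theta\le1$. For all but at most $(2m\sum_l\xi_l/\theta)^{1/2}$ indices $i$, there is $x\in V$ with $x_i=1$ and $\sum_{l\ne i}\xi_lx_l^2\le\theta$.
\end{lemma}

\begin{proof}
Equip $\R^N$ with the inner product $\sum_l\xi_lx_ly_l$. Let $\mathbf e_i$ be the $i$th coordinate vector divided by $\sqrt{\xi_i}$, and let $\Pi$ be the orthogonal projection onto $V$. Put $\lambda_i:=1-\langle\Pi\mathbf e_i,\mathbf e_i\rangle\ge0$. Taking the trace gives $\sum_i\lambda_i\le m$.

Suppose that $\lambda_i\le\theta/(2\xi_i)$, so that $\lambda_i\le1/2$. The vector $y:=\Pi\mathbf e_i$ satisfies $\lVert y\rVert^2=\sqrt{\xi_i}\,y_i=1-\lambda_i$. Hence $x:=y/y_i\in V$ has $x_i=1$ and
\[
\sum_{l\ne i}\xi_lx_l^2=\frac{\xi_i}{1-\lambda_i}-\xi_i=\frac{\xi_i\lambda_i}{1-\lambda_i}\le\theta .
\]
The number of remaining indices is at most $\sum_i(2\lambda_i\xi_i/\theta)^{1/2}$. The Cauchy--Schwarz inequality completes the proof.
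\end{proof}

\subsection{Proof of the lower bound}

We first replace the $m$ balls by one generator and $m$ linear conditions. The proof uses the bias--variance identity for Bregman divergences \citep{Banerjee}.

\begin{lemma}\label{lem:reduction}
Let $\cA\in\mathfrak A_m(h)$. There are a generator $\phi$, whose domain contains the ranges of all models, and linear functionals $\Lambda_1,\dots,\Lambda_m$ on the continuous functions that vanish outside $I$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sum_i\pi_i\DB_\phi(Q_{i,h},q_h)=m$.
\item Let $\delta$ be continuous and vanish outside $I$. If $q_h+\delta\in\cC$, $\DB_\phi(q_h+\delta,q_h)\le1$ and $\Lambda_j(\delta)=0$ for all $j$, then $q_h+\delta\in\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the $j$th ball have generator $\phi_j$ on $J_j$, reference $\breve F_j$ and radius $\ep_j$. The models have finite divergence and are monotone, so they take values in $J_j$ on all of $(0,1)$. The same then holds for $q_h$, and for every non-decreasing function that equals $q_h$ outside $I$. For $x,y,z\in J_j$,
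\begin{equation}\label{eq:three}
B_{\phi_j}(x,z)=B_{\phi_j}(y,z)+B_{\phi_j}(x,y)+\big(\phi_j'(y)-\phi_j'(z)\big)(x-y).
\end{equation}
Insert $x=Q_{i,h}(u)$, $y=q_h(u)$ and $z=\breve F_j(u)$, and average with the weights $\pi_i$. The last term cancels for each $u$. The other terms are non-negative, and integration gives
\begin{equation}\label{eq:slack}
\DB_{\phi_j}(q_h,\breve F_j)+s_j\le\ep_j,\qquad s_j:=\sum_i\pi_i\DB_{\phi_j}(Q_{i,h},q_h).
\end{equation}
Thus $s_j<\infty$. Moreover, $s_j>0$, since $\phi_j$ is strictly convex and $\sigma$ does not vanish identically on $I$. Define
\[
\phi:=\sum_{j=1}^m\frac{\phi_j}{s_j}\ \text{ on }\bigcap_jJ_j,
\qquad
\Lambda_j(\delta):=\int_I\big(\phi_j'(q_h)-\phi_j'(\breve F_j)\big)\,\delta\dd u ,
\]
where the integrand is bounded. Then (a) holds. Under the conditions of (b), we have $\DB_{\phi_j}(q_h+\delta,q_h)\le s_j$ for every $j$. By \eqref{eq:three} and \eqref{eq:slack}, it follows that $\DB_{\phi_j}(q_h+\delta,\breve F_j)\le\ep_j$.
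\end{proof}

For the rest of this subsection, $\phi$ is the generator of Lemma~\ref{lem:reduction}, and $\mu$ is the Stieltjes measure of $\phi'$. It has no atoms, since $\phi'$ is continuous. Writing $B_\phi(x,y)=\int_y^x(\phi'(z)-\phi'(y))\dd z$ and using Tonelli's theorem, we obtain the mixture representation familiar from \citet{Ehm}:
\begin{equation}\label{eq:mixture}
\DB_\phi(Q,q_h)=\int S_Q\dd\mu,\qquad
S_Q(s):=\int_{\{q_h<s\}}(Q-s)_+\dd u+\int_{\{q_h>s\}}(s-Q)_+\dd u .
\end{equation}
It holds for every $Q$ with values in the domain of $\phi$. For $v\in I$,
\begin{equation}\label{eq:S}
S_Q\big(q_h(v)\big)=\int_0^v\big(Q(u)-q_h(v)\big)_+\dd u+\int_v^1\big(q_h(v)-Q(u)\big)_+\dd u .
\end{equation}

\begin{lemma}\label{lem:bumps}
Let $0<\theta<1/2$, and let $\psi$ be as in Lemma~\ref{lem:profile}(b). Let $P\subseteq I$ be a compact interval on which $q_h'\ge p>0$ and $q_h^{(r)}\ge a>0$. Let $D,\ell>0$ satisfy $D\le p\ell$ and $D\le a\ell^r$, and put
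\[
\delta_\alpha(u):=D\,\psi\Big(\frac{u-\alpha}\ell\Big),\qquad
X:=\frac{\lVert\psi\rVert_2^2\,D^2\ell}{2p}\,\mu\big(q_h(P)\big).
\]
Call $\alpha$ \emph{free} if $P_\alpha:=[\alpha-3\ell,\alpha+3\ell]\subseteq P$ and some member of $\cA$ equals $q_h+\delta_\alpha$ on $P_\alpha$. Then every Borel set $Z\subseteq P$ without free points satisfies
\[
|Z|\le(1+3\theta)X+\theta|P|+Cm\ell ,
\]
where $C$ depends only on $\psi$ and $\theta$.
\end{lemma}

\begin{proof}
We may assume that $|P|\ge12\ell$. Put $N:=\lfloor|P|/(6\ell)\rfloor-1$. For $t\in[0,6\ell)$, let
\[
\alpha_l=\alpha_l(t):=\min P+t+(6l-3)\ell,\qquad l=1,\dots,N .
\]
The cells $P_{\alpha_l}$ lie in $P$ and have disjoint interiors. As $t$ and $l$ vary, $\alpha_l(t)$ runs exactly once through an interval $P^\circ\subseteq P$ with $|P\setminus P^\circ|\le12\ell$.

\emph{Step 1: the shape constraint.} Put $\tau:=(2\max\{\lVert\psi'\rVert_\infty,\lVert\psi''\rVert_\infty\})^{-1}$. We claim that
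\begin{equation}\label{eq:shape}
Q:=q_h+\sum_lx_l\delta_{\alpha_l}\in\cC\qquad\text{whenever all }x_l\in[-\tau,\tau]\cup\{1\}.
\end{equation}
Indeed, $x_l\psi^{(r)}\ge-1$, so that $Q^{(r)}\ge a-D/\ell^r\ge0$ on each cell. Elsewhere $Q=q_h$. This settles the case $r=1$. If $r=2$, then $Q$ is convex on $U$ and agrees with $q_h$ near both ends of $U$. It is therefore non-decreasing, and convex to the right of $\eta$.

\emph{Step 2: the average cost of a full bump.} For $\alpha\in P^\circ$, let $\Gamma(\alpha):=\DB_\phi(q_h+\delta_\alpha,q_h)$. The functions $q_h+\delta_\alpha$ and $q_h$ agree outside $P_\alpha$, and both map $P_\alpha$ into $q_h(P_\alpha)$. Hence $S_{q_h+\delta_\alpha}$ vanishes outside $q_h(P_\alpha)$. For $v\in P$, only levels $u\in P$ contribute to \eqref{eq:S}, and these satisfy $|q_h(u)-q_h(v)|\ge p|u-v|$. Substituting $x=(u-\alpha)/\ell$ and $y=|u-v|$ gives
\begin{align*}
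\int_{P^\circ}S_{q_h+\delta_\alpha}\big(q_h(v)\big)\dd\alpha
&\le\ell\int_\R\int_0^\infty\Big[\big(D\psi(x)-py\big)_++\big(-D\psi(x)-py\big)_+\Big]\dd y\dd x\\
&=\frac{\lVert\psi\rVert_2^2\,D^2\ell}{2p}.
\end{align*}
By \eqref{eq:mixture} and Tonelli's theorem,
\begin{equation}\label{eq:average}
\int_{P^\circ}\Gamma(\alpha)\dd\alpha\le X .
\end{equation}

\emph{Step 3: the cost of a small bump.} Let $|x|\le\tau$ and $Q:=q_h+x\delta_\alpha$. On $P_\alpha$, we have $Q'\ge p-D/(2\ell)\ge p/2$. For $v\in P_\alpha$, only $u\in P_\alpha$ contribute to \eqref{eq:S}, and only one of the two integrals can be positive. Therefore
\[
S_Q\big(q_h(v)\big)\le\int_0^\infty\big(|x\delta_\alpha(v)|-py/2\big)_+\dd y=\frac{x^2\delta_\alpha(v)^2}p .
\]
As in Step 2, $S_Q$ vanishes outside $q_h(P_\alpha)$. It follows that $\DB_\phi(q_h+x\delta_{\alpha_l},q_h)\le\xi_lx^2$, where
\[
\xi_l:=1+\tau^{-2}+\frac{\lVert\psi\rVert_\infty^2D^2}p\,\mu\big(q_h(P_{\alpha_l})\big).
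\]
Since $\mu$ has no atoms, $\ell\sum_l\xi_l\le C(|P|+X)$ for every $t$.

\emph{Step 4: cancelling the linear terms.} Fix $t$, and apply Lemma~\ref{lem:trace} to
\[
V:=\Big\{x\in\R^N:\ \sum_lx_l\Lambda_j(\delta_{\alpha_l})=0,\ j=1,\dots,m\Big\}.
\]
Let $i$ be a non-exceptional index with $\Gamma(\alpha_i)\le1-\theta$, and let $x\in V$ be the vector given by that lemma. For $l\ne i$, we have $|x_l|\le\tau$, because $\xi_l\ge\tau^{-2}$. Thus the function $Q$ in \eqref{eq:shape} belongs to $\cC$. The bumps have disjoint supports, so that
\[
\DB_\phi(Q,q_h)\le\Gamma(\alpha_i)+\sum_{l\ne i}\xi_lx_l^2\le1 .
\]
By Lemma~\ref{lem:reduction}(b), $Q\in\cA$, and hence $\alpha_i$ is free. Consequently,
\[
\#\{i:\alpha_i(t)\in Z\}\le\frac1{1-\theta}\sum_i\Gamma\big(\alpha_i(t)\big)+\Big(\frac{Cm(|P|+X)}{\ell}\Big)^{1/2}.
\]
Integrating over $t\in[0,6\ell)$ and using \eqref{eq:average}, we obtain
\[
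|Z|\le12\ell+(1+2\theta)X+\big(Cm\ell(|P|+X)\big)^{1/2}.
\]
The last term is at most $\theta(|P|+X)+Cm\ell/(4\theta)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Fix a sign, $0<\theta<1/2$, and $\psi$ as in Lemma~\ref{lem:profile}(b). By uniform continuity, we can cut $I$ into finitely many compact intervals $P$ and choose constants $p_P,a_P,b_P>0$ and $\sigma_P\ge0$ such that, on $P$,
\[
p_P<q'<(1+\theta)p_P,\qquad a_P<q^{(r)},\qquad b\le b_P,\qquad\sigma_P^2\le\sigma^2,\qquad\sigma^2\omega\le\sigma_P^2\omega_P+\theta .
\]
Here $\omega_P:=a_P^{1/r}b_P^{-2-1/r}\le\omega$, and we take $a_P=p_P$ if $r=1$. For all small $h$, we have $q_h'\ge p_P$ and $q_h^{(r)}\ge a_P$ on $P$, and $Q_{i,h}'\le(1+\theta)p_P$ on a fixed neighbourhood of $P$.

\emph{Step 1: the mass of $\mu$.} Let $v\in P$, and put $z:=|Q_{i,h}(v)-q_h(v)|=h|Q_i(v)-\bar Q(v)|$. For small $h$, the neighbourhood above contains all levels within $z/p_P$ of $v$. By \eqref{eq:S},
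\[
S_{Q_{i,h}}\big(q_h(v)\big)\ge\int_0^\infty\big(z-(1+\theta)p_Py\big)_+\dd y=\frac{h^2\big(Q_i(v)-\bar Q(v)\big)^2}{2(1+\theta)p_P}.
\]
Average over $i$ and integrate with respect to $\mu$. Lemma~\ref{lem:reduction}(a) and \eqref{eq:mixture} then give
\begin{equation}\label{eq:mass}
\sum_P\frac{\sigma_P^2}{2p_P}\,\mu\big(q_h(P)\big)\le(1+\theta)\frac m{h^2}.
\end{equation}

\emph{Step 2: summation over the intervals.} On $P$, take $D:=d\,b_P$ and $\ell:=(D/a_P)^{1/r}$. The condition $D\le p_P\ell$ holds with equality if $r=1$, and for all $d$ below some $d_0>0$ if $r=2$. We may assume $d\le d_0$, since \eqref{eq:capacity} is trivial for larger $d$ once $Cd_0^{1/r}\ge R^2$. The quantity $X$ of Lemma~\ref{lem:bumps} is now
\[
X_P=\frac{\lVert\psi\rVert_2^2\,d^{2+1/r}}{\omega_P}\cdot\frac{\mu(q_h(P))}{2p_P}.
\]
Since $\pm\delta_\alpha(\alpha)>D\ge d\,b(\alpha)$ for $\alpha\in P$, the set $Z:=Z^\pm(\cA,d)$ contains no free point. By Lemma~\ref{lem:bumps} and \eqref{eq:mass},
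\begin{align*}
\int_Z\sigma^2\omega\dd u
&\le\theta+\sum_P\sigma_P^2\omega_P\,|Z\cap P|\\
&\le\theta+(1+3\theta)\sum_P\sigma_P^2\omega_PX_P+\theta R^2+Cmd^{1/r}\\
&\le(1+3\theta)(1+\theta)^2\kappa^\pm\frac{md^{2+1/r}}{h^2}+Cmd^{1/r}+\theta(1+R^2).
\end{align*}
As $\theta$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:rvar}}

\begin{lemma}\label{lem:construction}
For every $\theta\in(0,1)$, there are $T,K,C\ge1$ and $\rho_0\in(0,1)$ such that, for all $m\ge1$ and $0<h\le\rho\le\rho_0$, the balls of Section~\ref{sec:construction} have the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\ep_j\le h^2\big((1+\theta)^2R^2/m+C\rho\big)$.
\item Let $d>0$ satisfy $Kd^{1/r}\le\rho$. If $Q\in\cC$ and $\pm(Q(\alpha)-q_h(\alpha))\ge d\,b(\alpha)$ for some $\alpha\in I_j$, then
\[
\DB_{\phi_j}(Q,q_h)\ge(1+\theta)^{-2}\kappa^\pm d^{2+1/r}.
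\]
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\rho_0$ so small that all neighbourhoods used below lie in $U$.

(a) The constant $2h$ in \eqref{eq:generator} contributes $h^3\lVert Q_i-\bar Q\rVert_2^2\le Ch^2\rho$ to $\DB_{\phi_j}(Q_{i,h},q_h)$. The remaining curvature contributes at a level $u\in(0,1)$ only through points $q_h(v)$, $v\in I_j^\rho$, that lie between $q_h(u)$ and $Q_{i,h}(u)$.

On $U$, we have $q_h'\ge p_0$ and $|Q_{i,h}-q_h|\le Ch$. Hence, for a suitable constant $C_1$, both $q_h$ and $Q_{i,h}$ are below $q_h(v)$ at $v-C_1h$, and above it at $v+C_1h$. By monotonicity, any pair $u,v$ as above satisfies $|u-v|\le C_1h$. For small $\rho_0$, this implies $\omega(v)\le(1+\theta)\omega(u)$. With $g_i:=(Q_i-\bar Q)^2\omega$, the remaining contribution is thus at most
\[
(1+\theta)h^2\int_{I_j^{\rho+C_1h}}g_i\dd u\le(1+\theta)h^2\Big(\int_{I_j}g_i\dd u+2T(1+C_1)\rho\max_Ug_i\Big).
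\]
Divide $I$ into $T$ blocks of equal length. The set $I_j$ occupies a fraction $1/m$ of each block. Choose $T$ so large that every $g_i$ oscillates by at most $\theta R^2$ on every block. By Lemma~\ref{lem:radius},
\[
m\int_{I_j}g_i\dd u\le\int_Ig_i\dd u+\theta R^2\le(1+\theta)R^2 .
\]

(b) For small $\rho_0$, we have $q_h^{(r)}\le(1+\theta)q^{(r)}(\alpha)$ and $\omega\ge\omega(\alpha)/(1+\theta)$ on $[\alpha-\rho,\alpha+\rho]$, uniformly in $\alpha\in I$. Put
\[
D:=d\,b(\alpha),\qquad\ell:=\Big(\frac D{(1+\theta)q^{(r)}(\alpha)}\Big)^{1/r},\qquad f(x):=\frac{(Q-q_h)(\alpha+\ell x)}D .
\]
As $d\le1$, we can choose $K$ such that $3\ell+7D/p_0\le Kd^{1/r}\le\rho$. Since $Q\in\cC$, the function $f$ is admissible on $[-3,3]$, and $\pm f(0)\ge1$.

If $|u-\alpha|\le3\ell$, every point within $7D$ of $q_h(u)$ lies in $q_h([\alpha-\rho,\alpha+\rho])$, where $\phi_j''\ge2\omega(\alpha)/(1+\theta)$. As $B_{\phi_j}(x,y)$ increases when $x$ moves away from $y$,
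\[
B_{\phi_j}\big(Q(u),q_h(u)\big)\ge\frac{\omega(\alpha)}{1+\theta}\min\big\{(Q(u)-q_h(u))^2,\ 49D^2\big\}.
\]
Integrating and applying Lemma~\ref{lem:profile}(a), we get
\[
\DB_{\phi_j}(Q,q_h)\ge\frac{\omega(\alpha)D^2\ell}{1+\theta}\,\kappa^\pm=(1+\theta)^{-1-1/r}\kappa^\pm d^{2+1/r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta:=\Delta_m(h)$, and note that
\begin{equation}\label{eq:scaling}
m\Delta^{2+1/r}=h^2,\qquad m\Delta^{1/r}=(h/\Delta)^2=(m^rh)^{2/(2r+1)} .
\end{equation}

\emph{Lower bound in (i).} Every $\cA\in\mathfrak A_m(h)$ contains the models, and two of the $Q_i$ differ at some level in $I$. Hence $E^\pm(\cA)\ge c_1h$ for a constant $c_1>0$. Let $d:=c\Delta$ with $c>0$ small. If $d<h$, nothing more is needed. If $d\ge h$, then $md^{1/r}\le md^{2+1/r}/h^2=c^{2+1/r}$, and Theorem~\ref{thm:capacity} gives
\begin{equation}\label{eq:smallZ}
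\int_{Z^\pm(\cA,d)}\sigma^2\omega\dd u\le Cc^{2+1/r}+\theta .
\end{equation}
Choosing first $\theta$ and then $c$ small makes the right-hand side less than $R^2$. Then $Z^\pm(\cA,d)\ne I$, and $E^\pm(\cA)>d$ by \eqref{eq:central}.

\emph{Upper bound in (i).} Apply Lemma~\ref{lem:construction} with $\theta=1/2$, $d:=M(h+\Delta)$ and $\rho:=Kd^{1/r}$, where $M\ge1$. For fixed $M$, we have $h\le\rho\le\rho_0$ for all small $h$, uniformly in $m$. By part (a) of that lemma and \eqref{eq:scaling},
\[
\ep_j\le C\big(\Delta^{2+1/r}+h^2d^{1/r}\big)\le CM^{-2}d^{2+1/r},
\]
with $C$ independent of $M$. For large $M$, this is smaller than the bound in part (b). Since the sets $I_j$ cover $I$, we obtain $\tilde E^\pm\le d$, and \eqref{eq:central} applies.

\emph{Lower bound in (ii).} Put $d_\pm:=(R^2/\kappa^\pm)^{r/(2r+1)}\Delta$. By \eqref{eq:scaling}, $m^rh\to0$ implies that $md_\pm^{1/r}\to0$ and $h/d_\pm\to0$. Fix $0<\chi<1$. Uniformly in $\cA\in\mathfrak A_m(h)$, Theorem~\ref{thm:capacity} gives
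\[
\int_{Z^\pm(\cA,\chi d_\pm)}\sigma^2\omega\dd u\le(1+\theta)\chi^{2+1/r}R^2+\theta+o(1).
\]
For small $\theta$, this is eventually less than $R^2$. Hence $e_m^\pm(h)\ge\chi d_\pm$ eventually.

\emph{Upper bound in (ii).} Fix $\chi>1$, and choose $\theta$ with $(1+\theta)^4<\chi^{2+1/r}$. Note that $d_+\le d_-$, and take $\rho:=K(\chi d_-)^{1/r}$. Then $m\rho\to0$, and eventually $h\le\rho\le\rho_0$. By Lemma~\ref{lem:construction}(a),
\[
\ep_j\le\big((1+\theta)^2+o(1)\big)R^2h^2/m .
\]
The bound in Lemma~\ref{lem:construction}(b), with $d=\chi d_\pm$, equals $(1+\theta)^{-2}\chi^{2+1/r}R^2h^2/m$, which is eventually larger. Hence the same set satisfies $E^\pm\le\chi d_\pm+Ch=(\chi+o(1))d_\pm$ for both signs. Letting $\chi$ tend to $1$ slowly completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rvar}]
Put $\Delta:=\Delta_m(h)$ and $\Delta':=h/\sqrt{mw}$.

\emph{Lower bound.} The difference of two of the $Q_i$ is bounded away from zero near some point of $I$. For small $w_0$, this gives $e^\pm_{m,w}(h)\ge c_1h$. Let $d:=c\min\{\Delta,\Delta'\}$ with $0<c<1$. We may assume that $d\ge h$.

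Fix $\theta<\min\{1/2,\max_I\sigma^2\omega\}$. Then one of the intervals $P$ in the proof of Theorem~\ref{thm:capacity} has $\sigma_P>0$, and \eqref{eq:mass} gives $\mu(q_h(P))\le Cm/h^2$. Choose $x_0\in(0,3)$ such that $\pm\psi>1$ on $[0,x_0]$. For small $h$, Lemma~\ref{lem:bumps} applies with
\[
D:=d\,b_P,\qquad\ell:=\max\big\{(D/a_P)^{1/r},\ w/x_0\big\}.
\]
Since $d\ge h$,
\[
X+m\ell\le C\,\frac{md^2\ell}{h^2}\le C\,\frac{md^{2+1/r}+md^2w}{h^2}\le Cc^2 .
\]
If $P$ had no free point, the lemma would give $|P|/2\le Cc^2$, which is false for small $c$. At a free point $\alpha$, some $Q\in\cA$ satisfies $\pm(Q-q_h)>D$ on $[\alpha,\alpha+w]$. The error is therefore at least $d$.

\emph{Upper bound.} Apply Theorem~\ref{thm:main}(i) to a slightly larger interval than $I$, and average the quantile bounds over $[\alpha,\alpha+w]$. This gives $e^\pm_{m,w}(h)\le C(h+\Delta)$. It remains to treat the case $\max\{h,\Delta'\}\le\Delta$. By \eqref{eq:scaling}, $\Delta'\le\Delta$ means that $w\ge\Delta^{1/r}$, so that $\max\{h,\Delta'\}\le\Delta\le w$.

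For $M\ge1$, put $d:=M(h+\Delta')\le2Mw$ and $\rho:=w+d/p_0$. For fixed $M$ and small $w_0$, we have $h\le\rho\le\rho_0$. Lemma~\ref{lem:construction}(a), with $\theta=1/2$, gives
\[
\ep_j\le Ch^2(1/m+Mw)\le Cwd^2/M .
\]
Let $\alpha\in I_j$ and $u\in[\alpha,\alpha+w]$. Within distance $d$ of $q_h(u)$, we have $\phi_j''\ge2\min_U\omega$. Hence
\[
B_{\phi_j}\big(Q(u),q_h(u)\big)\ge\big(\min_U\omega\big)\,H\big(Q(u)-q_h(u)\big),\qquad H(y):=y^2-(|y|-d)_+^2 .
\]
The function $H$ is convex. If the values of $\mathrm{RVaR}_{\alpha,\alpha+w}$ at $Q$ and $q_h$ differ by at least $d$, Jensen's inequality gives $\DB_{\phi_j}(Q,q_h)\ge wd^2\min_U\omega$. For large $M$, this exceeds $\ep_j$. The error is thus at most $C(d+h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:data}}

(i) We use Le Cam's two-point method. Let $\Phi$ be the standard normal distribution function. Take $q:=\Phi^{-1}$, $Q_1:=q-1$, $Q_2:=q+1$ and $b=1$. Assumption~\ref{ass} holds, since $U\subset(1/2,1)$. Moreover, $q_h=q$ and $\sigma=1$, and the plausible models are $N(\pm h,1)$.

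Let $h:=(1/2-\beta)/\sqrt n$. The total variation distance between the laws of the sample under $N(0,1)$ and under $N(\pm h,1)$ is $2\Phi(h\sqrt n/2)-1\le h\sqrt n/2$. Under $N(0,1)$, both models therefore belong to $\hat\cA$ with probability at least $1-2\beta-h\sqrt n=1/2-\beta$.

On this event, $\hat\cA\in\mathfrak A_m(h)$ and $W\ge2h$ on $I$. Let $d:=c\Delta_m(h)$. If $d<h$, we are done. Otherwise, \eqref{eq:smallZ} holds. As $\sigma^2\omega$ is bounded away from zero on $I$, small $\theta$ and $c$ give $|Z^+(\hat\cA,d)|\le|I|/2$. At every other level in $I$, we have $W>d$. This proves (i).

(ii) Put $h:=n^{-1/2}$ and $t:=h\sqrt{\log(2/\beta)/2}$. By the Dvoretzky--Kiefer--Wolfowitz inequality with the constant of \citet{Massart}, the uniform distance between the empirical and the true distribution function exceeds $t$ with probability at most $2e^{-2nt^2}=\beta$. Outside this event, the empirical quantile function $\hat Q$ and the true quantile function $Q\in\mathcal P$ satisfy $Q(u-t)\le\hat Q(u)\le Q(u+t)$ for $t<u<1-t$.

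Fix a compact interval $U'$ in the interior of $U$ that contains $I$ in its interior. Fix also a sequence in $\mathcal P$ that is dense for the uniform distance on $U'$. Let $\hat q$ be the first term of this sequence whose distance to $\hat Q$ is within $h$ of the infimum. For large $n$, with probability at least $1-\beta$,
\begin{equation}\label{eq:fit}
\sup_{U'}|Q-\hat q|\le2Lt+h\le Ch .
\end{equation}

For $M\ge1$, let $d:=M(h+\Delta_m(h))=M\gamma_{n,m}$ and $\rho:=(3+7L)d^{1/r}$. For fixed $M$, we have $\rho\to0$ as $n\to\infty$, uniformly in $m$. Take the sets $I_j$ with $T=1$, the reference $\hat q$, and the generators with
\[
\phi_j'':=2h^3+2\,\Id_{\hat q(I_j^\rho)} .
\]
Suppose that \eqref{eq:fit} holds. The constant part of $\phi_j''$ contributes at most $4L^2h^3$ to $\DB_{\phi_j}(Q,\hat q)$. Since $\hat q'\ge1/L$ on $U$, the argument for Lemma~\ref{lem:construction}(a) shows that the other part contributes only at levels in $I_j^{\rho+Ch}$, and at most $Ch^2$ at each of them. Thus
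\[
\DB_{\phi_j}(Q,\hat q)\le C_2h^2(1/m+\rho),
\]
where $C_2$ depends only on $L$ and $\beta$. We take the right-hand side as the radius of every ball, so that the rule has level $1-\beta$. By \eqref{eq:scaling}, this radius is at most $CM^{-2}d^{2+1/r}$.

Finally, consider any sample. Let $\tilde Q\in\cC$ satisfy $|\tilde Q(\alpha)-\hat q(\alpha)|\ge d$ for some $\alpha\in I_j$, and put $\ell:=(d/L)^{1/r}$. Since $\hat q^{(r)}\le L$, the function $x\mapsto(\tilde Q-\hat q)(\alpha+\ell x)/d$ is admissible on $[-3,3]$. Moreover, $3\ell+7Ld\le\rho$. The argument for Lemma~\ref{lem:construction}(b) gives
\[
\DB_{\phi_j}(\tilde Q,\hat q)\ge\min\{\kappa^+,\kappa^-\}\,L^{-1/r}d^{2+1/r}.
\]
For large $M$, this exceeds the radius. Hence $W\le2d$ on $I$. \qed

\end{document}
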